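# Easy and Hard Partition Problems with Runs of Identical Objects: The Complexity of Run-Length Encoded Lot Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

A row of b objects is to be cut into consecutive subgroups at minimum cost. The row consists of k runs of identical objects, and the run lengths are given in binary. The main example is the uncapacitated Wagner–Whitin lot-sizing problem in discrete time, with demand, holding cost and setup cost constant on each run. We solve this problem in time polynomial in k, log b and the bit size of the data when demand is nonincreasing and holding cost is nondecreasing. The algorithm applies to every Monge cost that depends only on subgroup size within a run and is L♮-convex on each pair of runs. In contrast, with constant holding and setup costs, the problem is NP-hard (under Turing reductions) for nondecreasing demand, and also for demand that increases only once. This classifies all cases defined by monotonicity of the three data. The problem is again polynomial if k is fixed, or if holding cost is constant and the demands are positive integers bounded by a constant.

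---

Suppose that b objects, numbered $0,\dots,b-1$, stand in a row that is to be cut into subgroups of consecutive objects. The subgroup $\{s,\dots,t-1\}$ has an integer cost $w(s,t)$. Choosing the number M of subgroups and the cut points $x_j$ is the problem S below.

$$\text{Minimize } \sum_{j=1}^{M} w(x_{j-1},x_j)\qquad\text{subject to } 0=x_0<x_1<\dots<x_M=b,\quad x_j \text{ integer}. \tag{S}$$

Orlin [15], extending work of Chand [5] on the discrete-time EOQ model, solved the case in which all objects are alike and $w(s,t)=c(t-s)$ is convex. His algorithm takes a logarithmic number of steps. We ask how much of this survives when the objects are alike only in stretches. The input contains integers $0=\tau_0<\tau_1<\dots<\tau_k=b$, written in binary, and the objects in the *run* $X_i=\{\tau_{i-1},\dots,\tau_i-1\}$ are identical.

The principal example is the lot-sizing problem of Wagner and Whitin [19]. The objects are time periods. Period p has a demand $d(p)\ge1$, a unit holding cost $h(p)\ge1$ and a setup cost $K(p)\ge0$. These are integers, equal to $d_i,h_i,K_i$ on the run $X_i$. A subgroup is the set of periods served by one order, so

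$$w(s,t)=K(s)+\sum_{s\le p<q<t}h(p)\,d(q). \tag{1}$$

We call this run-length encoded problem LS. It can be solved in O(b) steps [1, 7, 18], but that bound is exponential in the length of our input.

We prove three theorems.

1. LS is solvable in polynomial time, for any number of runs, if d is nonincreasing and h is nondecreasing. This follows from a result for general costs that satisfy the conditions (A1)–(A3) below (Theorem 1).
2. LS is NP-hard with h and K constant, both for nondecreasing demand and for demand that increases only once (Theorem 2).
3. LS is solvable in polynomial time if k is fixed, or if h is constant and the demands are bounded by a fixed integer (Theorem 3).

Throughout, NP-hardness of an optimization problem refers to Turing reductions.

The first two results give a complete classification of LS by monotonicity of the data, in the manner that Bitran and Yanasse [4] introduced for capacitated lot sizing. As a second example, Theorem 1 applies to the aggregation of sorted data given as a frequency table. A third example is batching on one machine to minimize total completion time. That problem is polynomial when the jobs are listed individually [6], and also when they are identical and their number is given in binary [16]. We show that it is NP-hard when there are arbitrarily many job lengths with binary multiplicities.

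The closest recent work concerns unordered partitions. Following Goemans and Rothvoss [9] and Koana and Kumabe [12], Jansen, Ohnesorge and Schumacher [11] minimize convex subgroup costs in time doubly exponential in the number of object types. Their theorem does not cover S, where order matters and the cost (1) need not be convex. For lot sizing in continuous time, Telha and Van Vyve [17] give approximation schemes. We know of no earlier determination of the complexity of LS.

Our algorithms follow the plan of [15]: first fix the number of subgroups, and then use convexity in that number. Here there is one such number for each run. For Monge costs, convexity in the total number is known [2]. Lemma 2 extends the uncrossing argument to the whole vector of numbers, and its conclusion is a form of Hajek's multimodularity [10]. The hardness proof constructs a demand curve for which the continuous relaxation has a long segment of optimal solutions. Finding the best integer point near this segment is a problem of simultaneous Diophantine approximation, a kind of problem first proved hard by Lagarias [13].

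## The Number of Subgroups in Each Run

We put $X_{k+1}=\{b\}$. We assume that w can be evaluated in polynomial time and that a bound $W\ge|w|$ is given. "Polynomial" means polynomial in k, log b and log W. In this section we make two assumptions.

**(A1)** If $s<s'<t<t'$, then $w(s,t)+w(s',t')\le w(s,t')+w(s',t)$. This is the Monge condition.

**(A2)** If $s<t$ both lie in $X_i$, then $w(s,t)=c_i(t-s)$ for some function $c_i$.

A function $g:\mathbb Z^n\to\mathbb Z\cup\{\infty\}$ is *L♮-convex* if

$$g(p)+g(p')\ \ge\ g\big(\lceil (p+p')/2\rceil\big)+g\big(\lfloor (p+p')/2\rfloor\big)\quad\text{for all }p,p',$$

where rounding is by coordinates. A convex function of one variable, or of the difference of two variables, is L♮-convex. Sums of L♮-convex functions are L♮-convex. We use the following known result.

FACT A (Murota [14, Chapter 7 and Section 10.3]). Let g be L♮-convex and given by an evaluation oracle. Suppose that the set on which g is finite lies in $[0,b]^n$ and is described by explicit bounds on variables and on differences of variables. Then g can be minimized in time polynomial in n, log b and the bit size of the values of g.

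The first lemma is essentially Lemma 1 of [15].

LEMMA 1. Suppose that $s,t\in X_i$, $L=t-s$ and $1\le m\le L$. Let $q=\lfloor L/m\rfloor$. The least cost of cutting $\{s,\dots,t-1\}$ into m subgroups is

$$F_i(m,L)=(m(q+1)-L)\,c_i(q)+(L-mq)\,c_i(q+1),$$

where a term with coefficient zero is omitted. This function is convex in L.

PROOF. Apply (A1) with $s'=s+1$ and $t'=t+1$ to see that $c_i$ is convex. Hence two sizes that differ by at least 2 can be moved toward each other at no extra cost, and the sizes q and q+1 suffice. Finally, $F_i(m,L)=m\,\bar c_i(L/m)$, where $\bar c_i$ is the piecewise linear interpolation of $c_i$. □

The *type* of a solution is the vector $N=(N_1,\dots,N_k)$, where $N_i$ is the number of cut points less than $\tau_i$. With $N_0=0$, the run $X_i$ contains $M_i=N_i-N_{i-1}$ cut points, and $N_k=M$. An integer vector is a type exactly when $M_1\ge1$ and $0\le M_i\le|X_i|$ for all i. Let S(N) be the restriction of S to solutions of type N, and let z(N) be its optimal value. We set $z(N)=\infty$ if N is not a type.

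Call a run *occupied* if $M_i\ge1$. Let $s_i$ and $t_i$ be its first and last cut points, and let $i^+$ be the index of the next occupied run, or k+1 if there is none. By Lemma 1, S(N) is the following problem, in which $F_i(0,0)=0$.

$$\begin{aligned}
\text{Minimize}\quad&\sum_{i\text{ occupied}}\big[F_i(M_i-1,\ t_i-s_i)+w(t_i,s_{i^+})\big]\\
\text{subject to}\quad&s_1=0,\quad s_{k+1}=b,\quad s_i,t_i\in X_i,\\
&t_i-s_i\ge M_i-1,\quad\text{with } t_i=s_i\text{ if }M_i=1.
\end{aligned}\tag{2}$$

Our algorithms report a solution by giving N and the numbers $s_i,t_i$.

LEMMA 2. Under (A1), the function z is L♮-convex.

PROOF. Take optimal solutions of types N and N′, with m subgroups in all. List the left ends of these subgroups, with repetition, as $y_1\le\dots\le y_m$, and put $y_{m+1}=y_{m+2}=b$. Then $y_1=y_2=0$, and the right ends are $y_3,\dots,y_{m+2}$.

Regard the subgroups as m pairs (left end, right end). If there are pairs $(s,t')$ and $(s',t)$ with $s<s'<t<t'$, replace them by $(s,t)$ and $(s',t')$. By (A1) the total cost does not increase. The sum of the squared lengths decreases, so the process ends. At that point the left and right ends are matched in sorted order. The pairs are therefore $(y_j,y_{j+2})$ for $1\le j\le m$, and each still has positive length.

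The pairs with j odd form a solution of S, and so do the pairs with j even. Exactly the first $N_i+N_i'$ of the $y_j$ are less than $\tau_i$. Hence the two new solutions have types $\lceil(N+N')/2\rceil$ and $\lfloor(N+N')/2\rfloor$. □

COROLLARY 1. Under (A1) and (A2), S reduces in polynomial time to polynomially many problems S(N). The same is true if M is prescribed. The optimal value for prescribed M is a convex function of M.

PROOF. Apply Fact A to z, adding the constraint $N_k=M$ if M is prescribed. For the last statement, apply Lemma 2 to optimal solutions with M−1 and M+1 subgroups. □

## The Convex Case

We now add a third assumption.

**(A3)** For $1\le i<l\le k+1$, the restriction of w to $X_i\times X_l$ is L♮-convex.

No convexity is required as s or t passes from one run to another. This matters for lot sizing, where a drop in demand produces a concave kink in $w(s,\cdot)$.

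LEMMA 3. The cost (1) satisfies (A1) and (A2), with $c_i(j)=K_i+h_id_i\binom j2$. For $i<l\le k$, its restriction to $X_i\times X_l$ is

$$h_id_l\binom{t-s}2+h_i(d_i-d_l)\binom s2+d_l(h_l-h_i)\binom t2 \tag{3}$$

plus an affine function of (s,t) with integer coefficients. If d is nonincreasing and h is nondecreasing, then (A3) holds.

PROOF. The right side of (A1) exceeds the left side by $\sum_{s\le p<s'}\sum_{t\le q<t'}h(p)d(q)\ge0$. The formula for $c_i$ is immediate.

For $(s,t)\in X_i\times X_l$, put $\alpha=\tau_i-s$ and $\gamma=t-\tau_{l-1}$. The pairs (p,q) with both members in $X_i\cup X_l$ contribute

$$h_id_i\binom\alpha2+h_id_l\,\alpha\gamma+h_ld_l\binom\gamma2 .$$

The remaining pairs contribute an affine function of (α,γ) with integer coefficients. Expanding gives (3).

Under the monotonicity assumptions, the three coefficients in (3) are nonnegative, so (3) is L♮-convex. For $l=k+1$, the function $w(s,b)$ is a convex quadratic in s on $X_i$. □

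THEOREM 1. Suppose that w satisfies (A1), (A2) and (A3). Then S can be solved in time polynomial in k, log b and log W. This remains true if M is prescribed, and if all subgroup sizes must lie between given bounds ℓ and u. In particular, LS can be solved in polynomial time if demand is nonincreasing and holding cost is nondecreasing, with arbitrary setup costs.

PROOF. By Lemma 1 and (A3), each term of the objective in (2) is L♮-convex. The constraints of (2) bound variables and differences of variables. So Fact A solves S(N), and Corollary 1 solves S.

To impose the size bounds, add to $w(s,t)$ the penalty

$$(2bW+1)\max\{0,\ \ell-(t-s),\ (t-s)-u\}.$$

This is a convex function of $t-s$, so it preserves (A1)–(A3). An optimal solution pays the penalty only if no solution meets the bounds. The statement about LS follows from Lemma 3. □

For data aggregation, let $a(0)\le\dots\le a(b-1)$ be integers given as a frequency table. Let $w(s,t)=c(t-s)+g(a(t-1)-a(s))$, where c and g are convex and integer-valued, so that a subgroup pays for its size and for its range. Then (A1) holds. Make the first copy of each value a run by itself, and let the remaining copies form another run. The second term of w is then constant on each pair of runs, so (A2) and (A3) hold as well, and Theorem 1 applies.

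## The Case of Increasing Demand

We reduce from the NP-complete maximum cut problem [8]. The input is a simple graph with vertices $1,\dots,\nu$ and m edges, and an integer κ with $0\le\kappa<m$. It is a *yes-instance* if some 2-coloring of the vertices leaves at most κ edges monochromatic.

Put $U=3600m^3$, $n=(\nu+1)U+2m+1$ and $B=20n$. Note that n is odd. Form a list of n pairs $(a_j,\beta_j)$ that consists of

- U+1 copies of $(0,0)$;
- U copies of $(2B^i,0)$ for each vertex i;
- two copies of $(B^i+B^l,\tfrac12)$ for each edge $\{i,l\}$.

Pairs with the same $a_j$ have the same $\beta_j$. The pairs with the smallest and the largest $a_j$ have $\beta_j=0$, and $\sum\beta_j=m$. Let $\|\cdot\|$ denote distance to the nearest integer, and put

$$\Phi(\theta,\varphi)=\sum_{j=1}^n\|\varphi+a_j\theta+\beta_j\|^2 .$$

LEMMA 4. For a yes-instance, $\Phi(\theta,0)\le\kappa/2+1/10$ for some $\theta\in[0,1)$. Otherwise $\Phi(\theta,\varphi)\ge\kappa/2+2/5$ for all real θ and φ.

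PROOF. Let $\chi\in\{0,1\}^\nu$ be a coloring with at most κ monochromatic edges, and put $\theta=\sum_i\chi_i/(2B^i)$. Since B is even, $B^i\theta$ is within 1/B of $\chi_i/2$ modulo 1. If these approximations were exact, each monochromatic edge would contribute two terms equal to 1/4, and all other terms would vanish. The function $\|\cdot\|^2$ is 1-Lipschitz, so the total error is at most $2n/B=1/10$.

Now take a no-instance, and suppose that $\Phi(\theta,\varphi)\le m$, as otherwise there is nothing to prove. Put $\eta=\sqrt{m/U}=1/(60m)$. Then $\|\varphi\|\le\eta$ and $\|\varphi+2B^i\theta\|\le\eta$ for all i. Hence $B^i\theta$ is within η of $\chi_i/2$ modulo 1, for some $\chi_i\in\{0,1\}$. The coloring χ has at least κ+1 monochromatic edges. Each contributes at least $2(1/2-3\eta)^2\ge1/2-6\eta$. Thus $\Phi\ge(\kappa+1)/2-6m\eta=\kappa/2+2/5$. □

We first construct an instance of LS with $h=1$, $K=0$ and a prescribed number $M=n+2$ of orders. The demands will be rational, and denominators are cleared at the end. Let $D(x)=d(0)+\dots+d(x-1)$. If $x_{j-1}\le p<x_j$, the stock at the end of period p is $D(x_j)-D(p+1)$. So the cost of a solution x is $C(x)-\sum_{p=1}^bD(p)$, where

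$$C(x)=\sum_{j=1}^{M}D(x_j)\,(x_j-x_{j-1}). \tag{4}$$

There are two variants of the construction. In *variant I* we order the list so that $a_1\ge\dots\ge a_n$. In *variant II* we order it so that $a_1\le\dots\le a_n$. In both, $\beta_n=0$.

Let $A=\max a_j$ and $\Lambda=(2nA)^{c}$, where c is a sufficiently large absolute integer constant. **Through Lemma 7, the notation O(·) hides factors bounded by fixed polynomials in n and A.** Thus the choice of c makes every term $O(\Lambda^{-1/2})$ below smaller than 1/(100n). Put

$$G=\Lambda^2,\qquad R=2n^2G,\qquad \omega_j=1+a_j/\Lambda .$$

We define a line of points y(z), with real parameter z, together with the horizon b:

$$\begin{aligned}
&y_0(z)=0,\qquad y_j(z)=y_{j-1}(z)+R+\beta_j+\omega_jz\quad(1\le j\le n),\\
&b=3y_n(G)-2y_{n-1}(G),\qquad y_{n+1}(z)=\tfrac12\big(b+y_n(z)\big).
\end{aligned}$$

Let $v_j$ be the slope of $y_j$. Then $v_j=\omega_1+\dots+\omega_j=j+O(1/\Lambda)$ for $j\le n$, and $v_{n+1}=v_n/2$.

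Next we define affine functions $L_1,\dots,L_{n+1}$ by $L_1(x)=x$ and

$$L_{j+1}\big(y_{j+1}(z)\big)=L_j\big(2y_j(z)-y_{j-1}(z)\big)\quad\text{for all } z\qquad(1\le j\le n). \tag{5}$$

This determines $L_{j+1}$ because $v_{j+1}>0$. The slopes $\delta_j$ of these functions satisfy

$$\frac{\delta_{j+1}}{\delta_j}=\frac{v_j+\omega_j}{v_j+\omega_{j+1}}\quad(j<n),\qquad \frac{\delta_{n+1}}{\delta_n}=\frac{2(v_n+\omega_n)}{v_n}.$$

So $\delta_j=1+O(1/\Lambda)$ for $j\le n$, and $\delta_{n+1}=2+2/n+O(1/\Lambda)$. In particular $\delta_{n+1}-\delta_n\ge1$. The sequence $\delta_1,\dots,\delta_n$ is nondecreasing in variant I and nonincreasing in variant II.

For $1\le j\le n$ we choose $z_j$ with $y_{j+1}(z_j)=2y_j(z_j)-y_{j-1}(z_j)$. For $j=n$ we take $z_n=G$. For $j<n$ the equation reads $\beta_j+\omega_jz=\beta_{j+1}+\omega_{j+1}z$. If $a_j=a_{j+1}$ we take $z_j=0$, and otherwise the solution satisfies $|z_j|\le\Lambda/2$. By (5), $L_j$ and $L_{j+1}$ agree at the point $\sigma_j=y_{j+1}(z_j)$. With $\sigma_0=0$ and $\sigma_{n+1}=b$, we have

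$$\begin{aligned}
\sigma_j&=(j+1)R+O(\Lambda)\qquad(1\le j<n),\\
\sigma_n&=(n+1)(R+G)+O(\Lambda),\\
b&=(n+2)(R+G)+O(\Lambda).
\end{aligned}\tag{6}$$

Hence $\sigma_0<\sigma_1<\dots<\sigma_{n+1}$. The numbers $y_n(G)$ and $y_{n-1}(G)$ are integers, because Λ divides G, $\sum\beta_j=m$ and $\beta_n=0$. So $\sigma_n$ and b are integers.

Finally, let D be the continuous function that equals $L_j$ on $[\sigma_{j-1},\sigma_j]$ for each j, and let $d(p)=D(p+1)-D(p)$. These demands are positive and form at most 2n+1 runs. All numbers have polynomial bit size. In variant I, D is convex, so demand is nondecreasing. In variant II, D is concave on $[0,\sigma_n]$ and affine on $[\sigma_n,b]$, so demand increases only at the period $\sigma_n$.

We compare C with the quadratic function

$$Q(x)=\sum_{j=1}^{n+1}L_j(x_j)(x_j-x_{j-1})+L_{n+1}(b)(b-x_{n+1}).$$

For every solution x with n+2 orders,

$$C(x)-Q(x)=\sum_{j=1}^{n+1}\big(D(x_j)-L_j(x_j)\big)(x_j-x_{j-1}). \tag{7}$$

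Let $Q_0=Q(y(0))$.

LEMMA 5. Let x be a solution with n+2 orders. Define z by $y_n(z)=x_n$, and put $r_j=x_j-y_j(z)$ and $E=\sum_{j=1}^n(r_j-r_{j-1})^2$. Then

$$Q(x)=Q_0+\big(\tfrac12+O(1/\Lambda)\big)E+\delta_{n+1}r_{n+1}^2\qquad\text{and}\qquad E\ge\Phi(z/\Lambda,\,z).$$

PROOF. For $j\le n$ we have $\partial Q/\partial x_j=L_j(2x_j-x_{j-1})-L_{j+1}(x_{j+1})$. Also $\partial Q/\partial x_{n+1}=\delta_{n+1}(2x_{n+1}-x_n-b)$. By (5) and the definition of $y_{n+1}$, the gradient of Q vanishes on the whole line y(·). So Q equals $Q_0$ on this line, and

$$Q(x)=Q_0+\sum_{j=1}^{n+1}\delta_jr_j(r_j-r_{j-1}).$$

Since $r_0=r_n=0$, the last term is $\delta_{n+1}r_{n+1}^2$, and $\sum_{j\le n}r_j(r_j-r_{j-1})=E/2$. For $j\le n$ we have $|r_j|\le\sqrt{nE}$, so replacing $\delta_1,\dots,\delta_n$ by 1 changes the sum by $O(E/\Lambda)$. This proves the first statement.

For the second, observe that $r_j-r_{j-1}$ differs from $-(z+a_jz/\Lambda+\beta_j)$ by an integer. □

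LEMMA 6. For a yes-instance, in either variant, some solution with n+2 orders has $C(x)\le Q_0+\kappa/4+1/10$.

PROOF. Take θ from Lemma 4. Let $z'=2G+\lfloor\Lambda\theta\rfloor$, and let $T_j$ be an integer nearest to $R+\beta_j+\omega_jz'$, for $1\le j\le n$. If $b-\sum T_j$ is odd, add 1 to z′ and to every $T_j$. Since n is odd, $b-\sum T_j$ is now even.

Put $\varepsilon_j=T_j-R-\beta_j-\omega_jz'$. The number z′ is an integer, and $z'/\Lambda\equiv\theta+O(1/\Lambda)$ modulo 1. Hence $|\varepsilon_j|=\|a_j\theta+\beta_j\|+O(1/\Lambda)$, and

$$\sum_j\varepsilon_j^2\le\kappa/2+1/10+O(1/\Lambda).$$

Let $x_j=T_1+\dots+T_j$ for $j\le n$, and let $x_{n+1}=(b+x_n)/2$. Define z, r and E as in Lemma 5. Then $r_{n+1}=0$. Also $z-z'=\sum\varepsilon_j/v_n=\bar\varepsilon+O(1/\Lambda)$, where $\bar\varepsilon$ is the mean of the $\varepsilon_j$. So $r_j-r_{j-1}=\varepsilon_j-\bar\varepsilon+O(1/\Lambda)$ for $j\le n$, and therefore $E\le\sum\varepsilon_j^2+O(1/\Lambda)$.

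For $j\le n$ we have $x_j=j(R+2G)+O(\Lambda)$, so $\sigma_{j-1}<x_j<\sigma_j$ by (6). Since $z>G$ and $x_n<b$, we also have $\sigma_n<x_{n+1}<b$. Thus x is a solution, and $C(x)=Q(x)$ by (7). Lemma 5 gives $C(x)\le Q_0+\kappa/4+1/20+O(1/\Lambda)$. □

LEMMA 7. For a no-instance, in either variant, every solution with n+2 orders has $C(x)>Q_0+\kappa/4+1/10$.

PROOF. By Lemmas 4 and 5, $Q(x)\ge Q_0+\kappa/4+1/5-O(1/\Lambda)$. So it suffices to prove $C(x)\ge Q(x)$ under the supposition that $C(x)\le Q_0+\kappa/4+1/10$.

In variant I, D is convex, so $D\ge L_j$ on [0,b] for every j. The claim then follows from (7).

Consider variant II, and write $\xi^+=\max(\xi,0)$. The functions $L_1,\dots,L_n$ have slopes $1+O(1/\Lambda)$, and consecutive ones agree at a point of [0,b]. Since $b=O(\Lambda^2)$, they differ from one another by O(Λ) on [0,b]. Using $\delta_{n+1}-\delta_n\ge1$, we obtain for $0\le\xi\le b$

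$$D(\xi)-L_j(\xi)\ge(\xi-\sigma_n)^+-O(\Lambda)\quad(j\le n),\qquad D(\xi)-L_{n+1}(\xi)\ge(\sigma_n-\xi)^+-O(\Lambda).$$

Substituting in (7) and using our supposition gives

$$\big(Q(x)-Q_0\big)+(x_n-\sigma_n)^+(x_n-x_{n-1})+(\sigma_n-x_{n+1})^+(x_{n+1}-x_n)\le O(\Lambda^3). \tag{8}$$

All three terms are nonnegative. By Lemma 5, $r_j=O(\Lambda^{3/2})$ for all j. Also $z=O(\Lambda^2)$, since $0<x_n<b$. Therefore

$$x_j=j(R+z)+O(\Lambda^{3/2})\qquad(j\le n). \tag{9}$$

We now bound z. If $x_n>\sigma_n$, then (6) and (9) give $x_n-x_{n-1}=x_n/n+O(\Lambda^{3/2})\ge G$. So by (8), in all cases, $x_n\le\sigma_n+O(\Lambda)$. By (6) and (9) again,

$$z\le R/n+(1+1/n)G+O(\Lambda^{3/2})\le(2n+2)G.$$

If $x_{n+1}<\sigma_n$, then $x_{n+1}-x_n=b-x_{n+1}+2r_{n+1}\ge G$. So by (8), in all cases, $x_{n+1}\ge\sigma_n-O(\Lambda)$. This says that $y_{n+1}(z)\ge y_{n+1}(G)-O(\Lambda^{3/2})$, and hence $z\ge G/2$.

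The lower bound on z, with (6) and (9), gives $x_j>\sigma_{j-1}$ for $j\le n$. Since $(n-1)(2n+2)G=R-2G$, the upper bound gives $x_j<\sigma_j$ for $j<n$. So the first n−1 terms of (7) vanish. The points $x_n$ and $x_{n+1}$ lie in $[\sigma_{n-1},b]$, where $D=\max(L_n,L_{n+1})$. So the last two terms of (7) are nonnegative, and $C(x)\ge Q(x)$. □

THEOREM 2. Problem LS with $h=1$ and constant setup cost is NP-hard in each of the following cases:

(i) demand is nondecreasing;

(ii) demand is nonincreasing up to some period, increases there, and is constant afterwards.

In both cases, the decision problem with a prescribed number of orders is NP-complete.

PROOF. For a prescribed number of orders, Lemmas 6 and 7 give a polynomial reduction from maximum cut. The constant $\sum_pD(p)$ is computed run by run, and the demands and the threshold are multiplied by a common denominator. Membership in NP follows from (2).

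It remains to remove the prescription. Let H(M) be the least holding cost with M orders. It is a nonnegative, nonincreasing, integer-valued function, and it is convex by Corollary 1. The optimal value of LS with setup cost K is $V(K)=\min_M\,(H(M)+KM)$. By convexity, for $M<b$,

$$H(M)=\max\{V(K)-KM:\ K=0,1,\dots,H(1)\},$$

and the maximum is attained at $K=H(M)-H(M+1)$. The function being maximized is concave in K. So binary search finds H(n+2) by solving polynomially many instances of LS with the same demands. □

COROLLARY 2. Restrict each of K, h and d to be constant, nondecreasing, nonincreasing or arbitrary. The resulting case of LS is solvable in polynomial time if d is constant or nonincreasing and h is constant or nondecreasing. Each of the other 48 cases is NP-hard.

PROOF. The first statement is part of Theorem 1. If d is nondecreasing or arbitrary, apply Theorem 2(i). When K is constant, reversing the order of the periods interchanges the roles of h and d in (1). So Theorem 2(i) also gives hardness for constant K, constant d and nonincreasing h. This covers the remaining cases. □

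In the batching problem, one machine processes jobs in batches. Each batch takes one unit of setup time plus the total length of its jobs, and all of its jobs are completed when the batch ends. The sum of the completion times is to be minimized.

COROLLARY 3. The batching problem is NP-hard when the input lists the distinct job lengths and their multiplicities in binary.

PROOF. Take an instance from Theorem 2(i) with setup cost K, and put $\Gamma=b^2+1$ and $J=b+\Gamma K$. Create jobs $0,\dots,J-1$. Job $q<b$ has length $\pi_q=\Gamma d(q)$. The remaining jobs are *long*, with a common length greater than J and greater than all the other lengths.

Some optimal schedule processes the jobs in nondecreasing order of length [6]. For this order, the objective is $\sum_q(J-q)\pi_q$ plus, for each batch $\{s,\dots,t-1\}$, the amount

$$(J-s)+\sum_{s\le q<t}(q-s)\pi_q .$$

In an optimal schedule each long job starts a batch, since otherwise a cut before it would save more than J and cost at most J. So, up to an easily computed constant, the objective is Γ times the cost of the corresponding lot-sizing solution, plus $\sum_j(b-x_{j-1})$. The last sum lies between 0 and Γ−1. Hence the optimal batching value determines the optimal value of LS. □

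## The Cases of Few Runs and of Small Demands

The hard instances above have many runs and large demands. We show that for constant holding cost, bounding either quantity by a constant makes the problem polynomial. We use a recent theorem of Ari and Hildebrand, obtained independently by L. Wei.

FACT B ([3, Theorem 1.1]). In any fixed dimension, an arbitrary rational quadratic function can be minimized in polynomial time over the integer points of a bounded rational polyhedron.

In the next two lemmas, $h=1$ and all demands lie in $\{1,\dots,\Delta\}$. We fix a type N, so the total setup cost is constant. In a solution of (2), call a variable *pinned* if its value is within 2Δ of some $\tau_i$. Call an occupied run *free* if neither $s_i$ nor $t_i$ is pinned. The cut points of a free run can move by up to 2Δ without leaving the run. Occupied runs are *consecutive* if no occupied run lies between them.

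The first lemma uses a two-sided interchange, as do Lemma 5 of [15] and the algorithm of [3].

LEMMA 8. In an optimal solution of S(N), the demand changes at most $15\Delta^3$ times along any sequence of consecutive occupied runs that are all free.

PROOF. If $x_j$ lies in a run $X_i$ of the sequence, put $e_j=2\Delta-d_i$. Otherwise put $e_j=0$. Both x+e and x−e are solutions of type N. Since D is affine on each run, optimality and (4) give

$$0\le\tfrac12\big(C(x+e)+C(x-e)\big)-C(x)=\sum_{j:\,e_j\ne0}d(x_j)\,e_j(e_j-e_{j-1}).$$

The first term of the sum is at most $4\Delta^3$. Every later term equals $g(e_j)(e_j-e_{j-1})$, where $g(\xi)=\xi(2\Delta-\xi)$, and it vanishes unless the demand changes.

On $[\Delta,2\Delta]$ the function g is decreasing, and $|g(\xi)-g(\xi')|\ge(\xi-\xi')^2$. So for distinct integers $e_{j-1},e_j$ in this interval,

$$g(e_j)(e_j-e_{j-1})\le\int_{e_{j-1}}^{e_j}g(\xi)\,d\xi-\frac13 .$$

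The integrals telescope to a quantity of at most $\Delta^3$. If there are γ changes, then $0\le5\Delta^3-\gamma/3$. □

A *block* is a sequence of consecutive occupied runs with the same demand. If s and t are its first and last cut points, the *cost of the block* is the cost of the subgroups between s and t.

LEMMA 9. For any block one can list $O(k\Delta)$ pairs (P,f) in time polynomial in Δ and the input size. Here P is a bounded polyhedron and f is a quadratic function, both in three variables (s,t,q), and the following hold.

(i) Every integer point of P yields, in polynomial time, a placement of the block's cut points that is consistent with N, has ends s and t, and has cost f(s,t,q).

(ii) If all runs of the block are free in an optimal solution of S(N), then the ends and the cost of the block in that solution are given by an integer point of one of the pairs.

PROOF. The case of a single cut point is trivial. Otherwise, let d be the demand of the block, and let $T_1,T_2,\dots$ be the sizes of the subgroups between s and t. By Lemma 3, subgroup j costs $d\binom{T_j}2$ plus an integer affine function of its ends. This affine function is constant if both ends lie in one run. Writing each cut point as s plus a sum of sizes, we express the cost of the block as

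$$\alpha+\alpha's+\sum_j\Big(d\binom{T_j}2+\mu_jT_j\Big)$$

with computable integer coefficients. The coefficient $\mu_j$ is the same for all subgroups with both ends in a given run, so it takes at most 2k values.

In the situation of (ii), we may transfer one unit from any $T_j\ge2$ to any other size, since this moves cut points by at most 1. Put $\lambda=\min_j(dT_j+\mu_j)$. Optimality gives $d(T_j-1)+\mu_j\le\lambda$ whenever $T_j\ge2$. Hence each $T_j$ minimizes $d\binom T2+(\mu_j-\lambda)T$ over the integers $T\ge1$. Equivalently,

$$T_j=1\ \text{ if }\lambda\le\mu_j,\qquad \Big\lceil\frac{\lambda-\mu_j}d\Big\rceil\le T_j\le\Big\lfloor\frac{\lambda-\mu_j}d\Big\rfloor+1\ \text{ if }\lambda>\mu_j. \tag{10}$$

Write $\lambda=dq+\rho$ with $0\le\rho<d$. We make one pair (P,f) for each ρ and each position of λ among the values $\mu_j$. With these fixed, the bounds in (10) are affine in q, and each of the minima above is quadratic in q. For any sizes that satisfy (10) and sum to t−s, the cost of the block is $\alpha+\alpha's+\lambda(t-s)$ plus the sum of these minima. This is the function f.

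It remains to express the existence of such sizes with every cut point in its run. Let $u_0=s,u_1,\dots,u_p=t$ be the variables $s_i,t_i$ of the block in order. Summing (10) confines each difference $u_a-u_{a-1}$ to a nonempty integer interval whose ends are affine in q, and every integer in this interval is attainable. Each $u_a$ is also confined to an interval: its run if $0<a<p$, and the single value s or t if $a=0$ or $a=p$.

This is a system of difference constraints on a path. It has an integer solution exactly when, for all $a<a'$, the interval for $u_a$ plus the intervals for the intervening differences meets the interval for $u_{a'}$. A solution is then found by propagating the intervals. These conditions are $O(k^2)$ linear inequalities in (s,t,q). To obtain P, add the conditions that s and t lie in their runs, that λ has the chosen position, and that $|\lambda|\le\Delta b+\max|\mu_j|$. □

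THEOREM 3. Problem LS, with arbitrary setup costs, can be solved in polynomial time in each of the following cases:

(i) k is fixed;

(ii) the holding cost is constant, and the demands lie in $\{1,\dots,\Delta\}$ for a fixed integer Δ.

PROOF. By Corollary 1 it suffices to solve S(N). For the cost (1),

$$F_i(m,L)=m\,c_i(q)+h_id_i\,q\,(L-mq)\qquad\text{whenever } q \text{ is an integer and } mq\le L\le m(q+1). \tag{11}$$

For given m this is quadratic in (q,L). The other terms of (2) are quadratic by Lemma 3. So S(N) is a bounded integer quadratic program in at most 3k variables, and Fact B proves (i).

For (ii) we may take h = 1, because the total setup cost is constant in S(N). The variables of (2) form a chain $s_1,t_1,\dots,s_{k+1}$, and each term of the objective involves two neighbors in this chain. Form an acyclic network with one node for each variable and each pinned value that it may take. There are $O(k\Delta)$ nodes, including $s_1=0$ and $s_{k+1}=b$.

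Consider two nodes, the second belonging to a later variable than the first. Split the occupied runs that have both variables strictly between them into maximal blocks. If there are at most $15\Delta^3+1$ blocks, join the two nodes by an arc.

To find the length of the arc, choose one pair (P,f) from Lemma 9 for each block. Then minimize the cost of the part of the chain between the two nodes, using f on each block, Lemma 3 for the subgroups that join different runs outside the blocks, and (11) for the at most two remaining runs at the ends. This is a bounded integer quadratic program in $O(\Delta^3)$ variables, so Fact B solves it. The length of the arc is the least value over the $(k\Delta)^{O(\Delta^3)}$ choices, or ∞ if all of them are infeasible.

By Lemma 9(i), every path of finite length from $s_1=0$ to $s_{k+1}=b$ gives a solution of S(N) whose cost is the length of the path. Conversely, take an optimal solution of S(N). By Lemma 8 its pinned variables form a path, and by Lemma 9(ii) this path has length at most z(N). So a shortest path solves S(N). □

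In both cases the degree of the polynomial depends on the fixed parameter. We do not know whether this dependence can be removed. We also do not know the complexity of LS with constant holding cost when the demands are written in unary.
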